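# The Expected Heights of the Isolation Random Forest Method Do Not Determine the Data, Even on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the expected heights of all the points of a data set reveal about that set in the Isolation Random Forest (IRF) method, with trees grown on the whole set and with no height limit. The method has been regarded as conclusive in one dimension. We construct two sets of eight points on the line, one with two outliers and one with none, whose expected heights agree exactly, point by point. More generally, any finitely many sets of $n$ points on the line acquire identical expected heights when each point is replaced by a suitable, arbitrarily small cluster, all clusters having the same cardinality. Under general position assumptions, the same holds in $\mathbb R^d$ for IRF and for its directional variant. Finally, we find the best certificate that the heights can give on the line for the distance from a point to the rest of the set, relative to the diameter. For an extreme point the threshold for such a certificate is $1/e$, and for an interior point there is none.

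## 1. Introduction

The Isolation Random Forest method of Liu, Ting and Zhou [5, 6] is among the most widely used tools for anomaly detection. It separates the data by random cuts and flags the points that need few cuts, on average, to be left alone. As the number of trees grows, its output converges to the vector of expected heights. Any geometric guarantee for this limit therefore depends on what the vector says about the data.

Morales, Ramírez and Ramos [7] examined this question one point at a time. In two or more dimensions they gave pairs of sets in which one point has the same expected height but very different distances to the remaining data. On the line they bounded the expected height in terms of the logarithm of the relative distance, and showed that the bound becomes accurate for a distant extreme point. On this basis they presented the 1D method as conclusive and built a directional version (DIRF) upon it, while noting that the exact link with distance was unsettled.

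The 1D case has since been analyzed in detail. Pelletier [8] derived an analytic expression for the scores, proved that geometrically isolated points are detected and studied large samples. Zheng et al. [11] gave a closed formula for the expected heights and compared the gaps needed to detect marginal and central anomalies. Jain, Seth and Tomar [3] found the asymptotic mean height for samples from a positive Lipschitz density on an interval; the logarithm of the density appears in it explicitly. Szalai and Horváth [10] took the 1D formula as the model for a new detector. These works go from the data to the heights. To our knowledge, it was not known whether the complete list of heights determines a set on the line up to an affine map. The question is overdetermined, since $n$ points give $n$ heights and have only $n-2$ degrees of freedom.

We show that the answer is negative and measure the extent of the failure.

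(i) There are two sets of eight points with equal heights, only one of which has outliers (Theorem 6). Sets of at most five points are determined by their heights (Proposition 13).

(ii) Any finitely many probability distributions on the line can be approximated by data sets that share one and the same list of heights (Theorem 9 and Corollary 10). The construction extends to IRF and DIRF in $\mathbb R^d$ (Theorem 11).

(iii) For two sets on the line with equal heights, we determine the closure of the set of possible relative distances of a pair of corresponding points (Theorem 12). The complete list gives no better worst-case certificate than the elementary bounds on a single height.

The rest of this section fixes the notation. Section 2 describes how heights behave when points are replaced by clusters. Section 3 contains the examples and the main theorems, and Section 4 the conclusions.

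**Remark 1 (A note about the scope).** As in [7], there is no subsampling and no height limit. Our sets are specially designed and have gaps of very different sizes. They restrict the guarantees that can hold for all data; we make no claim about typical random samples.

### 1.1. Preliminaries

We write $[n]=\{1,\dots,n\}$ and denote by $\mathbf 1$ a vector of ones. A *data set* is a labeled tuple $X=(x_1,\dots,x_n)$ of points of $\mathbb R^d$. When IRF is applied to it, we assume the following.

**Hypothesis 1.** In each of the $d$ coordinates, the $n$ values are distinct.

**Definition 1 (The iTree and its heights [5, 6]).** If $n\ge2$, choose a coordinate uniformly in $[d]$ and a split value uniformly between the least and greatest values of that coordinate. Repeat independently on both parts until only singletons remain. The *height* $\mathsf H_i$ is the number of splits undergone by the parts containing $x_i$. The *height vector* is
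$$h(X)=\big(\mathbb E(\mathsf H_1),\dots,\mathbb E(\mathsf H_n)\big).$$

Let $L_j$ be the range of the $j$-th coordinate and let $I$ run over the gaps between its consecutive values. Conditioning on the first split gives, for $n\geq 2$,
$$h_i(X)=1+\frac1d\sum_{j=1}^d\sum_I\frac{|I|}{L_j}\,h_i(X_{j,I}),\tag{1}$$
where $X_{j,I}$ is the part of $X$ on the same side of $I$ as $x_i$, with its labels retained.

On the line we use the open set $\mathcal C_n=\{x_1<\dots<x_n\}\subseteq\mathbb R^n$, and we treat its elements as vectors. An element is *normalized* if $x_1=0$ and $x_n=1$. The next formula is [11, Theorem 3.5]. It is a form of the ancestor computation of Seidel and Aragon [9] used in [7].

**Proposition 1.** For $X\in\mathcal C_n$,
$$h_i(X)=\sum_{k<i}\frac{x_{k+1}-x_k}{x_i-x_k}+\sum_{k>i}\frac{x_k-x_{k-1}}{x_k-x_i}.\tag{2}$$

*Proof.* For $k>i$, the gap $(x_{k-1},x_k)$ is split on the path of $x_i$ exactly when the first split falling in $(x_i,x_k)$ lies in that gap. This first split is uniform on $(x_i,x_k)$. The case $k<i$ is symmetric. ∎

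In particular, $h$ is smooth on $\mathcal C_n$ and invariant under increasing affine maps.

**Definition 2.** Two sets $S,S'\in\mathcal C_n$ are *twins* if $h(S)=h(S')$.

Thus the heights of twins agree in the left-to-right order of the points. Exact equalities will come from two standard forms of the implicit function theorem.

**Lemma 2.** Let $F$ be a smooth map between Euclidean spaces, defined near $\xi_0$, with $F(\xi_0)=0$ and $DF(\xi_0)$ onto.

(i) If $F_\varepsilon$ is a smooth family of maps with $F_0=F$, then for every small value of the (possibly vector) parameter $\varepsilon$ there is a zero $\xi(\varepsilon)$ of $F_\varepsilon$ at which $DF_\varepsilon$ is onto. Moreover $\xi(\varepsilon)\to\xi_0$ as $\varepsilon\to0$.

(ii) Suppose that certain coordinates vanish at $\xi_0$ and are all positive on some vector of $\ker DF(\xi_0)$. Then $F$ has zeros arbitrarily near $\xi_0$ at which these coordinates are positive and $DF$ is onto.

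*Proof.* Being onto is an open condition, so (i) is the implicit function theorem. For (ii), the zero set is locally a manifold whose tangent space at $\xi_0$ is $\ker DF(\xi_0)$. Follow a curve in it that has the given vector as initial velocity. ∎

## 2. The General Setting

This section presents the basic operation of the paper, the replacement of points by small clusters. We let a cluster collapse while retaining its shape as a coordinate. This device comes from the compactifications of configuration spaces in [1, 2], although no result from those works is needed.

**Definition 3 (Substitution).** Let $X$ be a data set of $n$ points in $\mathbb R^d$. Fix $v\in\mathbb R^d$ with no zero coordinate, taking $v=1$ on the line. Given $A^i=(a^i_l)_l\in\mathcal C_{M_i}$ for $i\in[n]$, and $\varepsilon>0$, define
$$X[A^1,\dots,A^n;\varepsilon]=\big(x_i+\varepsilon a^i_l\,v\big)_{i\in[n],\ l\in[M_i]},$$
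listed lexicographically. We call $X$ the *skeleton*.

**Lemma 3.** Near any point $(X,A^1,\dots,A^n,0)$, the height vector of the substitution, defined for $\varepsilon>0$, extends smoothly to a full neighborhood in all the variables. At $\varepsilon=0$ its $(i,l)$ entry equals
$$h_i(X)+h_l(A^i).\tag{3}$$

*Proof.* If $n=1$, every coordinate projection is an affine copy of $A^1$, and likewise for subsets. The choice of coordinate is then irrelevant and the height vector is $h(A^1)$. This agrees with (3), because $h_1(X)=0$.

For $n\ge2$ we use induction on the total number of points. For small $\varepsilon>0$ and nearby parameters, the order of the points in each coordinate is fixed and different clusters occupy disjoint intervals. Apply (1) to the substitution. Each part on the right is a substitution with fewer points, so its heights extend smoothly. Each coefficient $|I|/L_j$ extends smoothly too, since $L_j\ne0$ at $\varepsilon=0$.

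At $\varepsilon=0$ the gaps inside clusters have coefficient zero. The other gaps become those of $X$, and splitting at them leaves every cluster whole. By the induction hypothesis, the right side of (1) equals the corresponding expression for $h_i(X)$ plus $h_l(A^i)$. ∎

By (3), a difference between skeletons can be compensated by clusters whose height vectors differ by suitable constants. We need such clusters in a form that survives perturbation. For $A\in\mathcal C_M$ put
$$T(A)=\operatorname{Im}Dh(A)\subseteq\mathbb R^M,\qquad Z(A)=T(A)^\perp .$$
By affine invariance, these spaces do not change when $A$ is normalized, and $T(A)$ is already generated by moving the interior points.

**Definition 4.** A family $(A_1,\dots,A_m)$ in $\mathcal C_M$ is *transversal* if the conditions $\mu_k\in Z(A_k)$ and $\sum_k\mu_k=0$ force every $\mu_k$ to vanish. Equivalently, the map
$$\Psi(A_1,\dots,A_m,w)=\big(h(A_k)-w\big)_{k\in[m]},\qquad w\in\mathbb R^M,$$
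has a surjective differential there. The family *attains the shift* $c\in\mathbb R^m$ if it is transversal and $h(A_k)+c_k\mathbf 1$ does not depend on $k$. We denote by $\mathcal R^m_M$ the set of shifts attained in $\mathcal C_M$.

The set $\mathcal R^m_M$ is invariant under adding multiples of $\mathbf 1$, and it is open by Lemma 2(i).

**Lemma 4 (Gluing).** Let $X_1,\dots,X_m$ be data sets of $n$ points in $\mathbb R^d$ and let $c\in\mathbb R^m$.

(i) Suppose that, for each $i\in[n]$, the shift $(c_k+h_i(X_k))_{k\in[m]}$ is attained by a family $(A^i_1,\dots,A^i_m)$ in $\mathcal C_M$. Then for all small $\varepsilon>0$ there are $A^i_k(\varepsilon)$, tending to $A^i_k$ as $\varepsilon\to0$, such that the sets
$$S_k=X_k[A^1_k(\varepsilon),\dots,A^n_k(\varepsilon);\varepsilon]$$
have $h(S_k)+c_k\mathbf 1$ independent of $k$. If all $X_k$ belong to $\mathcal C_n$, the family $(S_k)$ is transversal, so $c\in\mathcal R^m_{nM}$.

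(ii) Let $m=2$, $c=0$ and $X_1,X_2\in\mathcal C_n$. Suppose that $h_{i_0}(X_1)=h_{i_0}(X_2)$, that $\nabla h_{i_0}(X_1)\ne0$, and that the assumption of (i) holds for $i\ne i_0$. Then twins $S_1,S_2$ are obtained in the same way with the $i_0$-th point kept as a single point, provided $X_1$ is replaced by a suitable $X_1(\varepsilon)\to X_1$.

*Proof.* (i) Consider
$$F_\varepsilon\big((A^i_k),w\big)=\big(h(X_k[A^1_k,\dots,A^n_k;\varepsilon])+c_k\mathbf 1-w\big)_{k\in[m]},$$
which is a smooth family by Lemma 3. By (3), $F_0$ consists of $n$ blocks in separate variables, each equal to $\Psi$ plus a constant. For the appropriate $w$, every block vanishes at the given family and has a surjective differential there. Lemma 2(i) gives the required zeros, with $DF_\varepsilon$ onto. On the line and for $\varepsilon>0$, the map $F_\varepsilon$ is, up to a constant, $\Psi$ composed with the substitutions. Hence $D\Psi$ is onto at $(S_k)$.

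(ii) Take $A^{i_0}_k=(0)$ and include $X_1$ among the variables. The block $i_0$ of $F_0$ is
$$\big(h_{i_0}(X_1)-w_{i_0},\ h_{i_0}(X_2)-w_{i_0}\big).$$
It vanishes for the appropriate $w_{i_0}$, and its differential in $(X_1,w_{i_0})$ is onto. Each other block has a surjective differential in its own variables, which occur in no other block. So $DF_0$ is onto and Lemma 2(i) applies. ∎

## 3. The 1D Setting

This section has three aims.

- Construct transversal twins (Sections 3.1 and 3.2).
- Deduce that every shift is attained, and hence that all shapes are compatible (Sections 3.3 and 3.4).
- Determine what information remains (Sections 3.5 and 3.6).

### 3.1. The Join of Two Clusters

For normalized sets $A=(a_l)$ and $B=(b_l)$ and for $\alpha,\beta>0$, the *join* $J(A,B;\alpha,\beta)$ consists of the points $\alpha(a_l-1)$ followed by the points $1+\beta b_l$. By (2), the $l$-th point on the left has expected height
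$$h_l(A)+\frac1{1+\alpha(1-a_l)}+\sum_{k\ge2}\frac{\beta(b_k-b_{k-1})}{1+\beta b_k+\alpha(1-a_l)},$$
and there is a symmetric expression on the right. Consequently $h\circ J$ extends smoothly across $\alpha=\beta=0$, and in block notation
$$h\circ J=\big(h(A)+\mathbf 1,\ h(B)+\mathbf 1\big)+\alpha\,(A-\mathbf 1,\ \mathbf 1)+\beta\,(\mathbf 1,\ -B)+O(\alpha^2+\beta^2).\tag{4}$$
A vector $(\mu,\nu)$ is therefore orthogonal to the image of $D(h\circ J)$ at $\alpha=\beta=0$ if and only if
$$\mu\in Z(A),\qquad\nu\in Z(B),\qquad\mu\cdot(\mathbf 1-A)=\nu\cdot\mathbf 1,\qquad\nu\cdot B=\mu\cdot\mathbf 1.\tag{5}$$

**Definition 5.** A set $A\in\mathcal C_M$ is *tame* if $T(A)+\operatorname{span}\{\mathbf 1,A\}=\mathbb R^M$. Equivalently, no nonzero $\mu\in Z(A)$ satisfies $\mu\cdot\mathbf 1=\mu\cdot A=0$.

Tameness is also unaffected by normalization.

**Lemma 5.** If $A$ and $B$ are normalized and tame, then every join whose parameters are close enough to $(A,B;0,0)$ is tame.

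*Proof.* At $\alpha=\beta=0$ the vector of positions is $(\mathbf 0,\mathbf 1)$. Suppose $(\mu,\nu)$ satisfies (5) and is orthogonal to $(\mathbf 1,\mathbf 1)$ and to $(\mathbf 0,\mathbf 1)$. Then $\mu\cdot\mathbf 1=\nu\cdot\mathbf 1=0$, so (5) gives $\mu\cdot A=\nu\cdot B=0$. By tameness, $\mu=\nu=0$.

Thus the image of $D(h\circ J)$, the vector of ones and the vector of positions span the whole space. This remains true for nearby parameters. When $\alpha,\beta>0$, that image is contained in $T(J)$. ∎

### 3.2. An Example with Eight Points

**Theorem 6.** There are twins $P,P'\in\mathcal C_8$ arbitrarily close, respectively, to
$$(0,0,0,0,1,1,1,1)\qquad\text{and}\qquad\big(0,0,0,\ \sqrt2-1,\ 2-\sqrt2,\ 1,1,1\big).$$
They can be chosen so that $(P,P')$ is transversal and $P$ is tame.

*Proof.* Put $\sigma=1/\sqrt2$. The identities below use only $2\sigma^2=1$.

*Step 1. A set of four points.* Parametrize $Q=(0,p,q,1)$ by $s=p/q$ and $t=(1-q)/(1-p)$, so that
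$$p=\frac{s(1-t)}{1-st},\qquad q=\frac{1-t}{1-st}.$$
By (2), its height vector is
$$g(s,t)=(3-s-q,\ \ 2+t,\ \ 2+s,\ \ 2-t+p).\tag{6}$$
At $s=t=\sigma$ we obtain $Q_0=(0,\,2\sigma-1,\,2-2\sigma,\,1)$ and
$$g=(1+\sigma,\ 2+\sigma,\ 2+\sigma,\ 1+\sigma),$$
$$\partial_sg=(1-4\sigma,\ 0,\ 1,\ 4-4\sigma),\qquad\partial_tg=(4-4\sigma,\ 1,\ 0,\ 1-4\sigma).$$
Hence $Z(Q_0)$ is described by
$$\mu_2=(4\sigma-4)\mu_1+(4\sigma-1)\mu_4,\qquad\mu_3=(4\sigma-1)\mu_1+(4\sigma-4)\mu_4,\tag{7}$$
and on this space
$$\mu\cdot\mathbf 1=(8\sigma-4)(\mu_1+\mu_4),\qquad\mu\cdot Q_0=(2-2\sigma)\mu_1+(10\sigma-6)\mu_4.\tag{8}$$
Since $2-2\sigma\ne10\sigma-6$, the set $Q_0$ is tame.

*Step 2. Two families with a common limit of heights.* The first family is $P=J(A,B;\alpha,\beta)$, with base point $A=B=Q_0$, $\alpha=\beta=0$. The second is
$$P'=(-\eta,\ -\eta\theta,\ 0,\ p,\ q,\ 1,\ 1+\eta'\theta',\ 1+\eta'),$$
with base point $s=t=\sigma$, $\eta=\eta'=\theta=\theta'=0$. It lies in $\mathcal C_8$ when the last four parameters are small and positive.

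Apply (2) to $P'$. The terms internal to the left triple add up to $(1+\theta,\,2,\,2-\theta)$, and symmetrically on the right. Every other denominator is nonzero at the base point. Thus $h(P')$ extends smoothly around the base point, and for $\eta=\eta'=0$ it equals
$$\big(g_1+1+\theta,\ g_1+2,\ g_1+2-\theta,\ g_2,\ g_3,\ g_4+2-\theta',\ g_4+2,\ g_4+1+\theta'\big).\tag{9}$$
At the base points, both (4) and (9) take the value
$$(2,3,3,2,2,3,3,2)+\sigma\mathbf 1.\tag{10}$$
So $F=h(P)-h(P')$ vanishes there. It remains to check the hypotheses of Lemma 2(ii) for the six coordinates $\alpha,\beta,\theta,\theta',\eta,\eta'$.

*Step 3. The differential is onto, even with $\eta,\eta'$ held fixed.* Let $(\mu,\nu)\in\mathbb R^4\times\mathbb R^4$ be orthogonal to the derivatives of $F$ in all the other variables. It satisfies (5) with $A=B=Q_0$. The derivatives of (9) in $\theta$ and $\theta'$ give $\mu_1=\mu_3$ and $\nu_2=\nu_4$. By (7),
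$$\mu=\lambda\,(1,\ 3\sigma-2,\ 1,\ \sigma),\qquad\nu=\lambda'\,(\sigma,\ 1,\ 3\sigma-2,\ 1)$$
for some scalars $\lambda,\lambda'$. By (8), the last two conditions in (5) read
$$(12\sigma-7)\lambda=4\sigma\lambda',\qquad(12\sigma-7)\lambda'=4\sigma\lambda.$$
As $0<12\sigma-7<4\sigma$, we get $\lambda=\lambda'=0$.

*Step 4. A positive direction in the kernel.* We use variations that are symmetric under the reflection $x\mapsto1-x$. It then suffices to compare the first four heights.

In the first family take $\dot\alpha=\dot\beta=1$. Move the parameters $(s,t)$ of $A$ with velocity $(\tfrac14-2\sigma,\ 3\sigma-\tfrac54)$, and move $B$ as the mirror image of $A$. By (4), the first four heights have velocity
$$Q_0+(\tfrac14-2\sigma)\,\partial_sg+(3\sigma-\tfrac54)\,\partial_tg.$$
In the second family take $\dot s=\dot t=-(\sigma+\tfrac54)$, $\dot\theta=\dot\theta'=9\sigma-\tfrac92$ and $\dot\eta=\dot\eta'=0$. By (9), the velocity is
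$$-(\sigma+\tfrac54)\,(5-8\sigma,\ 5-8\sigma,\ 5-8\sigma,\ 1)+(9\sigma-\tfrac92)\,(1,0,-1,0).$$
Both expressions equal
$$\big(14\sigma-\tfrac{27}4,\ \ 5\sigma-\tfrac94,\ \ \tfrac94-4\sigma,\ \ -\sigma-\tfrac54\big).$$
This gives a vector of $\ker DF$ with $\dot\alpha,\dot\beta,\dot\theta,\dot\theta'>0$. By Step 3, the kernel also contains a vector with $\dot\eta=\dot\eta'=1$. Adding a small positive multiple of it makes all six coordinates positive.

Lemma 2(ii) now yields twins in $\mathcal C_8$ arbitrarily near the stated limits, with $DF$ onto. The latter implies $T(P)+T(P')=\mathbb R^8$, which is transversality. Finally, $P$ is tame by Step 1 and Lemma 5. ∎

**Remark 2.** In the distance-based sense of Knorr and Ng [4], call a point an outlier if at most a quarter of the set lies within distance $1/10$ of it. Close to the limits, $P$ has no outliers, while the fourth and fifth points of $P'$ are outliers. Their common height vector is close to (10).

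### 3.3. Every Shift Is Attained

We first pass from two sets to any number of sets.

**Proposition 7.** For every $m\ge2$ there is a transversal family $(A_1,\dots,A_m)$ in $\mathcal C_{8(m-1)}$ with equal height vectors and with $A_1$ tame.

*Proof.* For $m=2$ take the pair $(P,P')$ of Theorem 6. Suppose the family exists for $m$, and normalize all the sets. Consider $m+1$ joins, each with its own independent parameters, based at $\alpha_k=\beta_k=0$ and at the pairs
$$(A_1,P),\ \dots,\ (A_m,P),\ (A_1,P').$$
Let $F$ be the list of their height vectors, each minus a common variable $w$. By (4), $F$ vanishes at the base point for a suitable $w$.

We claim that $DF$ is onto. A vector orthogonal to its image consists of pairs $(\mu_k,\nu_k)$, $k\in[m+1]$, that satisfy the respective conditions (5) and have sum zero. We eliminate them in turn.

1. We have $\nu_{m+1}=-\sum_{k\le m}\nu_k\in Z(P')\cap Z(P)$, so $\nu_{m+1}=0$.
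2. By (5), $\mu_{m+1}$ is then orthogonal to $\mathbf 1$ and to $A_1$. Since $A_1$ is tame, $\mu_{m+1}=0$.
3. Transversality of $(A_1,\dots,A_m)$ gives $\mu_1=\dots=\mu_m=0$.
4. By (5) and the tameness of $P$, also $\nu_1=\dots=\nu_m=0$.

Next we find a kernel vector with all $\dot\alpha_k=\dot\beta_k=1$. By (4), this variation contributes $(A,\mathbf 1-B)$ to the join based at $(A,B)$. So it suffices to find $\dot w=(w',w'')$ with
$$w'\in A_k+T(A_k)\quad(k\in[m]),\qquad w''\in(\mathbf 1-B)+T(B)\quad(B=P,P').$$
Such vectors exist because $D\Psi$ is onto at $(A_1,\dots,A_m)$ and at $(P,P')$.

Lemma 2(ii) gives $m+1$ sets in $\mathcal C_{8m}$ with equal heights and with $DF$ onto. They are transversal by the chain rule, and the first is tame by Lemma 5. ∎

Since $\mathcal R^m_M$ is open, all small shifts are attained. They can be accumulated because there is a deformation that raises all the heights of a set at once.

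**Theorem 8.** For every $m\ge2$ there is a constant $C_m$ with the following property. For each $L\ge0$ there is an $M\le C_me^{C_mL}$ such that $[-L,L]^m\subseteq\mathcal R^m_M$.

*Proof.* By Proposition 7 and openness, $[-\delta,\delta]^m\subseteq\mathcal R^m_{8(m-1)}$ for some $\delta>0$. Consider the sets of six points
$$E(\tau)=J\Big(\big(0,\tfrac{1-\tau}2,1\big),\ \big(0,\tfrac{1+\tau}2,1\big);\ \tau,\tau\Big).$$
Since $h(0,u,1)=(2-u,\,2,\,1+u)$, formula (4) shows that the derivative of $h(E(\tau))$ at $\tau=0$ is
$$\big(\tfrac12,0,-\tfrac12,-\tfrac12,0,\tfrac12\big)+\big(0,\tfrac12,1,1,\tfrac12,0\big)=\tfrac12\mathbf 1.$$
Fix a small $\tau\in(0,\delta]$ and set $E^-=E(\tau)$, $E^0=E(2\tau)$, $E^+=E(3\tau)$ and $\kappa=\tau/4$. Then every entry of $h(E^+)-h(E^0)$ and of $h(E^0)-h(E^-)$ lies in $[\kappa,\delta]$.

We claim that, for $L\ge\delta$,
$$[-L,L]^m\subseteq\mathcal R^m_M\quad\Longrightarrow\quad[-L-\kappa,L+\kappa]^m\subseteq\mathcal R^m_{6M}.\tag{11}$$
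Given $c$ in the larger cube, put $X_k=E^-$ if $c_k\ge0$ and $X_k=E^+$ otherwise. The number $c_k+h_i(X_k)-h_i(E^0)$ lies in $[-\delta,L]$ in the first case and in $[-L,\delta]$ in the second. Since adding a multiple of $\mathbf 1$ preserves $\mathcal R^m_M$, the shift $(c_k+h_i(X_k))_k$ belongs to $\mathcal R^m_M$ for each $i\in[6]$. Lemma 4(i) proves (11).

For an arbitrary $L\geq0$, start from the cube $[-\delta,\delta]^m$ and apply (11) $\lceil L/\kappa\rceil$ times. This gives the result with $M=8(m-1)\,6^{\lceil L/\kappa\rceil}$. ∎

### 3.4. The Inconclusiveness of the Height Vector

**Theorem 9 (Any shapes can share their heights).** Let $m\geq2$, let $X_1,\dots,X_m\in\mathcal C_n$ be arbitrary, and put $\Delta=\max_{i,k}|h_i(X_k)-h_i(X_1)|$. There is an $M\le C_me^{C_m\Delta}$ such that, for every $r>0$, there exist $S_1,\dots,S_m\in\mathcal C_{nM}$ satisfying:

(i) the $i$-th block of $M$ consecutive points of $S_k$ lies within distance $r$ of the $i$-th point of $X_k$;

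(ii) $h(S_1)=h(S_2)=\dots=h(S_m)$.

*Proof.* Take $M$ from Theorem 8 with $L=\Delta$. For each $i$, the vector $(h_i(X_k))_k$ differs by a multiple of $\mathbf 1$ from a point of $[-\Delta,\Delta]^m$, so it lies in $\mathcal R^m_M$. Apply Lemma 4(i) with $c=0$ and $\varepsilon$ small. ∎

**Corollary 10.** Let $\pi_1,\dots,\pi_m$ be probability measures on $\mathbb R$. There is a sequence of families $(S_1^{(n)},\dots,S_m^{(n)})$ of mutual twins such that, for each $k$, the empirical measure of $S^{(n)}_k$ converges weakly to $\pi_k$.

*Proof.* Choose $X^{(n)}_k\in\mathcal C_n$ whose empirical measures converge to $\pi_k$, for instance quantiles perturbed so as to be distinct. Apply Theorem 9 with $r=1/n$. As all the blocks have the same size, the substitution moves the mass of each empirical measure by at most $1/n$. ∎

The same clusters work in every dimension. Recall that the DIRF method [7] grows each tree on the projection of the data onto a randomly chosen principal direction. Its limiting output is
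$$h^{\mathrm{DIRF}}(S)=\frac1d\sum_{j=1}^dh(u_j\cdot S),$$
where $u_1,\dots,u_d$ are orthonormal eigenvectors of the covariance matrix of $S$, and $u_j\cdot S$ is the labeled tuple of projections.

**Theorem 11.** The statement of Theorem 9 holds for labeled data sets in $\mathbb R^d$ in both of the following cases.

(i) For IRF, when every $X_k$ satisfies Hypothesis 1.

(ii) For DIRF, with $h^{\mathrm{DIRF}}$ in place of $h$, when the covariance matrix of every $X_k$ has simple eigenvalues and its points have distinct projections on each principal direction.

*Proof.* The first assertion of Lemma 4(i) holds in $\mathbb R^d$, so the proof of Theorem 9 gives (i).

That assertion uses nothing about the heights of the substituted sets except Lemma 3. To prove (ii), it is thus enough to establish that lemma for $h^{\mathrm{DIRF}}$, with a fixed skeleton $X$ and clusters of equal size. In Definition 3, now take $v=u_1+\dots+u_d$, the sum of the principal directions of $X$. The covariance matrix of the substitution is polynomial in the clusters and $\varepsilon$. At $\varepsilon=0$ it is that of $X$, because the clusters have equal size. Its unit eigenvectors $\tilde u_j$ can therefore be chosen smoothly, with $\tilde u_j=u_j$ at $\varepsilon=0$.

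The $j$-th projection is the one-dimensional substitution
$$(\tilde u_j\cdot X)\big[A^1,\dots,A^n;\ \varepsilon\,\tilde u_j\cdot v\big],$$
where $\tilde u_j\cdot v$ is close to $1$. Apply Lemma 3 with $d=1$ and average over $j$. This gives a smooth extension whose value at $\varepsilon=0$ is $h_i^{\mathrm{DIRF}}(X)+h_l(A^i)$. ∎

### 3.5. The Optimal Quality Certificate

As in the 1D bounds of [7], we measure how far a point of $S\in\mathcal C_n$ lies from the others by its *relative distance*
$$\rho_i(S)=\frac{\min_{k\ne i}|x_k-x_i|}{x_n-x_1}.$$
A lower bound for $\rho_i(S)$ deduced from $h(S)$ must also hold for every twin of $S$. Accordingly, let $\Gamma_{\rm ext}$ be the closure of the set of pairs $(\rho_1(S),\rho_1(S'))$, taken over all twins of all sizes $n\geq 2$. Define $\Gamma_{\rm int}$ in the same way from the pairs $(\rho_i(S),\rho_i(S'))$ with $1<i<n$.

**Theorem 12.** We have
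$$\Gamma_{\rm ext}=\big\{(\rho,\rho')\in[0,1]^2:\ \rho\le e^{\rho'-1},\ \rho'\le e^{\rho-1}\big\},\qquad\Gamma_{\rm int}=[0,\tfrac12]^2.$$
Both sets are unchanged if all the other points are required to have expected height above a prescribed number $K$.

*Proof.* *Step 1. The restrictions.* Clearly $\rho_i\le\frac12$ for an interior point. For a normalized set with $\rho=\rho_1(S)=x_2$, formula (2) gives
$$h_1=1+\sum_{k\ge3}\frac{x_k-x_{k-1}}{x_k}.$$
The $k$-th term lies between $x_k-x_{k-1}$ and $\log(x_k/x_{k-1})$. We obtain the elementary bounds (compare [7, 9])
$$2-\rho\le h_1(S)\le1-\log\rho.\tag{12}$$
For twins this gives $2-\rho'\le1-\log\rho$, that is, $\rho\le e^{\rho'-1}$. The other inequality is symmetric.

*Step 2. Reduction to one height.* Suppose $X,X'\in\mathcal C_n$ satisfy
$$h_{i_0}(X)=h_{i_0}(X'),\qquad\nabla h_{i_0}(X)\ne0.\tag{13}$$
By Theorem 8 with $m=3$, there is an $M$ such that for each $i\ne i_0$ some family $(A^i_1,A^i_2,A^i_3)$ in $\mathcal C_M$ attains the shift $(h_i(X),h_i(X'),K)$. Its first two members are transversal and attain $(h_i(X),h_i(X'))$. Moreover,
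$$h_i(X)+h_l(A^i_1)=K+h_l(A^i_3)>K.$$
Lemma 4(ii) gives twins in which the $i_0$-th point of each skeleton remains a single point. As $\varepsilon\to0$, its relative distances tend to $\rho_{i_0}(X)$ and $\rho_{i_0}(X')$, and all the other heights eventually exceed $K$. It therefore suffices to obtain (13) for a dense set of the claimed pairs.

*Step 3. Extreme points.* Let $0<\rho,\rho'<1$ satisfy both inequalities strictly. These pairs are dense in the claimed region. Indeed, they include the diagonal without its endpoints, because $u<e^{u-1}$ for $u<1$. Any pair of the region off the diagonal becomes such a pair when its two entries are moved slightly towards each other.

The nonempty intervals $(2-\rho,\,1-\log\rho)$ and $(2-\rho',\,1-\log\rho')$ have a common point $H$. Consider the normalized $X\in\mathcal C_n$ with $x_2=\rho$, which form a convex set. On it, $h_1$ tends to $2-\rho$ as $x_3\to1$. When $x_2,\dots,x_n$ is a geometric progression,
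$$h_1=1+(n-2)\big(1-\rho^{1/(n-2)}\big),$$
which tends to $1-\log\rho$ as $n\to\infty$. By continuity, for every large $n$ there is such an $X$ with $h_1(X)=H$. The same holds for $\rho'$, with the same $n$. Finally,
$$\frac{\partial h_1}{\partial x_1}=\sum_{k\ge3}\frac{x_k-x_{k-1}}{(x_k-x_1)^2}>0,$$
so (13) holds.

*Step 4. Interior points.* Let $0<\rho,\rho'<\frac12$. For a small $t>0$ take
$$X=\big(0,\ \rho,\ 1-t(1-\rho),\ 1\big),\qquad X'=\big(0,\ \rho',\ 1-t(1-\rho'),\ 1\big).$$
Then $\rho_2(X)=\rho$ and $\rho_2(X')=\rho'$. By (6), both second heights equal $2+t$, and the gradient is nonzero. So (13) holds again. ∎

**Remark 3.** If an extreme point has relative distance at least $\rho>1/e$, then in every twin it has relative distance at least $1+\log\rho$, and this constant is optimal. For $\rho<1/e$ no positive constant is possible. An interior point may have relative distance arbitrarily near the maximum $\frac12$ in one set and arbitrarily near $0$ in a twin. This can happen even when its height is the smallest by any prescribed margin.

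### 3.6. What Can Be Recovered

We close with two limits on constructions of this kind.

**Proposition 13.** Let $S\in\mathcal C_n$.

(i) If $n\le5$, then $h(S)$ determines $S$ up to an increasing affine map.

(ii) For every $n$, the individual laws of $\mathsf H_1,\dots,\mathsf H_n$ determine $S$ up to an increasing affine map.

*Proof.* (i) The case $n\le2$ is trivial. The case $n=3$ follows from $h_1(0,u,1)=2-u$, and $n=4$ from (6). For $n=5$, scale the set to $(-a,\,0,\,b,\,1,\,1+c)$ with $a,c>0$ and $0<b<1$. Then
$$h_2=3-b+\frac c{1+c},\qquad h_4=2+b+\frac a{1+a},$$
$$h_1=1+\frac b{a+b}+\frac{1-b}{1+a}+\frac c{1+a+c}.$$
The sets with given $h_2$ and $h_4$ are parametrized by $b$ in an interval, with $da/db=-(1+a)^2$ and $dc/db=(1+c)^2$. Along this curve the last term of $h_1$ increases. The two preceding terms have total derivative
$$\frac{a+b(1+a)^2}{(a+b)^2}+\frac a{1+a}-b,$$
which is positive because $a+b<1+a$. So $h_1$ determines $b$, and hence the set.

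(ii) Let $n\geq2$ and normalize $S$. Then $\mathbb P(\mathsf H_1=1)=x_2$. For $1<i<n$, we have $\mathsf H_i=2$ exactly when the first two splits on the path of $x_i$ fall in its two adjacent gaps. Adding the probabilities of the two possible orders gives
$$\mathbb P(\mathsf H_i=2)=\frac{(x_i-x_{i-1})(x_{i+1}-x_i)}{x_i(1-x_i)}.$$
These identities determine $x_3,x_4,\dots$ successively. ∎

## 4. Conclusions and Final Discussion

For fully grown trees on the whole data set, we have established the following.

(i) The height vector **does not determine** a set on the line, nor whether it has outliers. The least size at which the set fails to be determined is 6, 7 or 8 (Theorem 6 and Proposition 13).

(ii) The ambiguity involves **arbitrary shapes**. Any finitely many distributions on the line are limits of sets with exactly equal heights (Corollary 10). Passing to principal directions, as DIRF does, does not remove the phenomenon (Theorem 11). The 1D results also apply to the exact score of [10], which reduces to (2) on the line, up to sign.

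(iii) The bounds (12) already give the **optimal worst-case certificate** of relative distance, even when all the other heights are known (Theorem 12).

(iv) On the line, the information is lost by **averaging**, since the laws of the individual heights do determine the set (Proposition 13). This supports the suggestion in [7] of complementing the mean with further statistics.

Three questions remain open. We do not know whether sets of six or seven points are determined by their heights. We do not know whether, for each $n$, almost every set in $\mathcal C_n$ is so determined. We have also not examined whether the construction survives subsampling or a height limit.
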